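\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\co}{co}

\title{Consensus among Maximal Social Welfare Relations on Infinite Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask which comparisons are common to all maximal social welfare relations on a countably infinite population satisfying Strong Pareto, Permutation Invariance and Quasi-Independence. The answer is a compensation test. All of them weakly prefer $w$ to $v$ if and only if every partition of the population into groups of bounded size can be coarsened to another such partition in which no group loses in total, apart from at most one group, whose loss can be made arbitrarily small. This holds for arbitrary real-valued distributions, and on every convex, permutation-closed domain in which one person's welfare can vary alone. We also determine which of these domains have a largest relation. The full domain does not, which answers a question of Goodman and Lederman.
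\end{abstract}

\section{Introduction}

In an infinite population, efficiency and impartiality limit how many comparisons a social ranking can make. Complete rankings satisfying Strong Pareto and Finite Anonymity cannot be given explicitly \citep{zame,lauwers}. If impartiality is instead understood as Permutation Invariance, so that relabeling the individuals in two distributions at once never changes their ranking, then complete rankings satisfying Strong Pareto do not exist at all \citep{askell}. One must therefore choose among incomplete social welfare relations (SWRs).

\citet{gl} propose an attractive way to choose. They add a mixture axiom, Quasi-Independence, and prove that on distributions taking finitely many values there is a \emph{largest} SWR satisfying the three axioms, namely the utilitarian Sum Preorder. It makes every weak comparison that the axioms permit. They leave open whether a largest SWR exists for arbitrary real-valued distributions.

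A short argument shows that it does not (Proposition \ref{nolargest}). There are many maximal SWRs, and no two can be combined. This raises a further question, which is the subject of this paper: \emph{what do the maximal relations agree on?} Their common comparisons are exactly those that one can accept without ruling out any other SWR that satisfies the axioms. They form an SWR that always exists and that equals the largest one whenever there is a largest one. But maximal relations are obtained from Zorn's Lemma, and it is not evident that their intersection has any usable description.

Our main result (Theorem \ref{main}) gives one. Consider a move from $v$ to $w$. An objector divides the population into groups of bounded size. An advocate then merges these groups into larger ones, still of bounded size, aiming to have the winners within each group gain at least as much as its losers lose. Every maximal SWR weakly prefers $w$ to $v$ if and only if the advocate can always succeed, up to an arbitrarily small shortfall in a single group. We call the resulting relation the Compensation Preorder. The theorem requires no continuity axiom and no ordering of the population. It holds on every convex, permutation-closed domain in which one person's welfare can vary alone, including $\mathbb R^X$ and $[0,1]^X$.

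Two applications follow. First, among such domains of bounded distributions, a largest SWR exists exactly when all distributions are finite-valued (Proposition \ref{domains}). In this sense the theorem of Goodman and Lederman is sharp. Second, consensus reaches some cases in which total gains and total losses are both infinite. Suppose the $k$th loser loses $k^{-\theta}$ and the $k$th winner gains twice that. For $0<\theta<1$ the axioms force incomparability, and for $\theta>1$ maximal SWRs disagree. For $\theta=1$ every maximal SWR strictly favors the move (Proposition \ref{power}).

Section \ref{setup} states the axioms and the question. Section \ref{results} gives the main results, and section \ref{limits} describes their limits. Section \ref{related} treats earlier work. The longer proofs are in the appendix.

\section{Setup and Motivation}\label{setup}

\subsection{Notation and Basic Definitions}

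The population $X$ is countably infinite. A permutation $\pi$ of $X$ acts on $\mathbb R^X$ by $(\pi w)(x)=w(\pi(x))$. A \emph{domain} is a convex set $W\subseteq\mathbb R^X$ that is closed under permutations and has two members differing at exactly one individual. Its members are \emph{worlds}. Examples are $\mathbb R^X$, $[0,1]^X$, and the set $W_F$ of functions with finite range. An SWR is a preorder $\succeq$ on a domain, with strict part $\succ$.

We write $d\geq 0$ for the pointwise inequality, and $d>0$ if $d\geq0$ and $d\neq0$. The positive and negative parts of $d$ are $d^+$ and $d^-$, and $d(Y)=\sum_{x\in Y}d(x)$. The function $d$ is \emph{null} if $\{x:|d(x)|>t\}$ is finite for every $t>0$. The \emph{winners} of $d$ are the individuals with $d(x)>0$, and the \emph{losers} are those with $d(x)<0$. In examples we enumerate $X$ and display worlds as sequences.

\subsection{The Axioms}

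We use the three axioms of \citet{gl}. In each, $w,v,u$ range over $W$.

\begin{description}
\item[Axiom 1. Strong Pareto] If $w-v>0$, then $w\succ v$.
\item[Axiom 2. Permutation Invariance] For each permutation $\pi$, the comparisons $w\succeq v$ and $\pi w\succeq\pi v$ are equivalent.
\item[Axiom 3. Quasi-Independence] If $w\succeq v$ and $0\leq\alpha\leq1$, then $\alpha w+(1-\alpha)u\succeq\alpha v+(1-\alpha)u$.
\end{description}

Call an SWR \emph{admissible} if it satisfies all three. One relation \emph{weakly extends} another if it contains it as a set of pairs. An admissible SWR is \emph{maximal} if no other admissible SWR weakly extends it. A member of a class of SWRs is the \emph{largest} in that class if it weakly extends every member.

\subsection{Disagreement and Consensus}

Here are two SWRs, each defined in terms of $d=w-v$.

\begin{description}
\item[Sum Preorder] $w\succeq_{SP}v$ if $d^-(X)$ is finite and $d^+(X)\geq d^-(X)$.
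\item[Headcount Preorder] $w\succeq_{H}v$ if $d$ has finitely many losers, and either it has infinitely many winners or $d(X)\geq0$.
\end{description}

In each case the accepted differences form a convex cone that is closed under permutations and contains every $d\geq0$ and no $d<0$. So both relations are admissible.

\begin{proposition}\label{nolargest}
There is no largest admissible SWR on $\mathbb R^X$.
\end{proposition}

\begin{proof}
Let $u=\langle1,0,0,\dots\rangle$ and $v=\langle0,\frac12,\frac14,\dots\rangle$. Then $u\succeq_{SP}v$ and $v\succeq_H2u$. A preorder containing both comparisons has $u\succeq2u$, contrary to Strong Pareto.
\end{proof}

So adopting one admissible SWR can commit us to rejecting another. We are interested in the SWRs that carry no such commitment.

\begin{definition}[Unopposed]
An admissible SWR $\succeq$ is \emph{unopposed} if, for every admissible $\succeq'$, some admissible SWR weakly extends both $\succeq$ and $\succeq'$.
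\end{definition}

Every admissible SWR is contained in a maximal one (Lemma \ref{cones}). Hence an admissible SWR is unopposed if and only if it is contained in all maximal ones.

\section{Main Result}\label{results}

\subsection{The Compensation Preorder}

A \emph{grouping} of a set is a partition whose cells, called \emph{groups}, have sizes bounded by some finite number. The bound may depend on the grouping. A grouping $Q$ \emph{coarsens} $P$ if each group of $Q$ is a union of groups of $P$.

\begin{definition}[Compensation Preorder ($\succeq_C$)]\label{comp}
$w\succeq_Cv$ if, for every grouping $P$ of $X$ and every $\epsilon>0$, there is a grouping $Q$ coarsening $P$ such that
\[
\sum_{x\in Y}\bigl(w(x)-v(x)\bigr)\geq0
\]
for all groups $Y\in Q$ with at most one exception, for which the sum is at least $-\epsilon$.
\end{definition}

\begin{remark}\label{finitelosers}
If there are finitely many losers, $\succeq_C$ agrees with $\succeq_{SP}$, since the losers can be merged with any finite set of winners. If $w-v$ is finite-valued and has infinitely many losers, then neither $w\succeq_Cv$ nor $w\succeq_{SP}v$ holds: placing each individual with a large fixed number of losers gives a grouping in which every group loses. So the two preorders coincide on $W_F$.
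\end{remark}

\subsection{Main Results}

\begin{theorem}\label{main}
Let $W$ be a domain and $w,v\in W$. Then $w\succeq v$ holds in every maximal admissible SWR on $W$ if and only if $w\succeq_Cv$. Equivalently, $\succeq_C$ is the largest unopposed SWR on $W$.
\end{theorem}

That the test is sufficient for consensus is easy to prove. The work lies in showing that it is necessary when $d=w-v$ is null. Consensus implies that, after a small gift to one person, some weighted average $g$ of permuted copies of $d$ satisfies $g>0$. But such an average splits each person's gain or loss among several others, with arbitrary real weights, whereas a grouping must place each person in just one group. Rounding the former to the latter produces errors, and the surplus $g$ that must pay for them may be far smaller than $d$.

The key step shows that consensus forces the values of $d$ to cluster: at each level of precision set by $g$, all but a controlled number of them lie near a bounded number of points. This allows us to round with errors of the same order as $g$. A second use of consensus shows that gains then exceed losses by a fixed proportion, and a greedy construction finishes the proof.

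We can also say exactly when the maximal relations agree on everything.

\begin{proposition}\label{domains}
A domain $W$ has a largest admissible SWR if and only if no difference of two of its worlds is null with infinite support. In that case the largest admissible SWR is $\succeq_C$. If every world in $W$ is bounded, the condition is equivalent to $W\subseteq W_F$.
\end{proposition}

\subsection{Infinitely Many Winners and Losers}

Divide $X$ into two sequences $x_1,x_2,\dots$ and $y_1,y_2,\dots$. For $\rho>1$ and $\theta>0$, let
\[
w(x_k)=\rho k^{-\theta},\quad w(y_k)=0,\qquad v(x_k)=0,\quad v(y_k)=k^{-\theta}.
\]
Whatever the parameters, each $x_k$ could compensate $y_k$ and still come out ahead. Yet the verdict depends on $\theta$.

\begin{proposition}\label{power}
Let $W=\mathbb R^X$, with $w$ and $v$ as above.
\begin{enumerate}
\item If $\theta<1$, then $w$ and $v$ are incomparable in every admissible SWR.
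\item If $\theta=1$, then $w\succ v$ in every maximal admissible SWR.
\item If $\theta>1$, then some maximal admissible SWRs have $w\succ v$, and others leave the two worlds incomparable.
\end{enumerate}
\end{proposition}

In this family, the only consensus ranking occurs where both totals are infinite and the Sum Preorder is silent.

\section{Limitations of the Main Result}\label{limits}

\subsection{Weak and Strict Comparisons}

Theorem \ref{main} concerns weak comparisons. Take $u$ and $v$ from the proof of Proposition \ref{nolargest}. Remark \ref{finitelosers} gives $v\succeq_Cu$. The reverse fails, since $u-v$ has one winner and infinitely many losers. So $v\succ_Cu$, although every maximal weak extension of $\succeq_{SP}$ is indifferent between them. The same pair shows that the allowance of $\epsilon$ in Definition \ref{comp} cannot be dropped, since no finite set of winners of $v-u$ fully compensates the loser.

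\subsection{Requiring Agreement with the Sum Preorder}

As this example shows, the consensus does not include all of $\succeq_{SP}$. A utilitarian might respond by considering only the SWRs that weakly extend $\succeq_{SP}$. That does not restore uniqueness.

\begin{proposition}\label{many}
On $\mathbb R^X$, there are $2^{2^{\aleph_0}}$ maximal admissible SWRs that weakly extend $\succeq_{SP}$.
\end{proposition}

All of these contain $\succeq_C$, but Theorem \ref{main} does not determine their intersection.

\section{Related Work}\label{related}

\subsection{Comparison to Goodman and Lederman}

The framework and the interest in maximality come from \citet{gl}. Given Remark \ref{finitelosers}, their Theorem 1 is the case $W=W_F$ of Proposition \ref{domains}. They also show that $\succeq_{SP}$ is not maximal on $\mathbb R^X$, by adding the comparisons in which the losses are null and the gains are not. By Lemma \ref{nonnull} and Theorem \ref{main}, every maximal SWR makes those added comparisons. We use their device of averaging permuted copies of a comparison throughout. Representing a mixture axiom by a cone of differences is standard; see \citet{aumann} and, in the setting of infinite populations, \citet{mmt}.

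\subsection{Comparison to Other Criteria}

\citet{lv} study the Sum Preorder axiomatically. \citet{bm} and \citet{adb} characterize related utilitarian SWRs as the smallest relations satisfying their axioms. None of these three relations ranks a pair whose total gains and total losses are both infinite. Overtaking criteria, including the fixed-step versions studied by \citet{fm}, do rank such pairs, but they rely on a given ordering of the population.

The idea of hypothetical compensation is due to \citet{kaldor} and \citet{hicks}, and \citet{scitovsky} observed that a compensation test can approve both a move and its reverse. A similar reversal would occur here if we asked only for \emph{some} grouping with no losing group. The proof of Proposition \ref{power}(1) gives an example. Definition \ref{comp} avoids it by letting the objector group the population first.

\subsection{Uniform Majorization}

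The coverage relation used in the appendix is a variant of the uniform majorization of \citet{ks}. Its elementary properties (Lemma \ref{cover}) are of a kind familiar from their work. Our Margin Lemma is a version for partitions of their theorem that uniform majorization implies membership in a convex hull of rearrangements, up to pointwise domination and a factor $1-\epsilon$. That factor prevents such results from giving an exact characterization directly. The fourth step of our proof shows that consensus supplies the required margin. The special role of the sequence $1/k$ is familiar from the theory of singular traces \citep{dixmier,dfww}. The proofs below do not assume any of these results.

\section{Conclusion}

On arbitrary real-valued worlds, Axioms 1--3 do not single out a largest SWR. They do single out a largest unopposed SWR, and it is given by a test of compensation within groups of bounded size.

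Two questions remain. The first is to describe the consensus among the maximal weak extensions of the Sum Preorder. A natural candidate modifies Definition \ref{comp} by allowing infinitely many losing groups, with total loss at most $\epsilon$. We have not proved that this is correct. The second is whether an equally simple test describes the consensus when Quasi-Independence is replaced by an egalitarian axiom.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{main}}

Fix a domain $W$ and let $V=\{t(w-v):t\geq0,\ w,v\in W\}$. This is a vector space, it is closed under permutations, and it contains the indicator $e_x$ of each individual $x$.

Let $\co(d)$ be the set of finite convex combinations of permuted copies of $d$. For a grouping $Q$, let $S_Qd$ be the function $Y\mapsto d(Y)$ on $Q$. Let $E_Qd$ be the function on $X$ that replaces $d$ by its mean on each group. If the groups have size at most $n$ and $\tau$ cycles each group, then $E_Qd=\frac1{n!}\sum_{k=1}^{n!}\tau^kd$. Hence
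\begin{equation}\label{avg}
E_Qd\in\co(d).
\end{equation}
Call a real function on a countably infinite set \emph{compensable} if that set has a grouping with all group sums nonnegative. Thus $S_Pd$ is compensable exactly when some grouping coarsening $P$ has no losing group.

\subsubsection{First Step: Cones and the Sufficiency of the Test}

Call a convex cone in $V$ \emph{admissible} if it is closed under permutations, contains every $d\geq0$ in $V$, and contains no $d<0$. A cone $\Gamma$ \emph{induces} the relation $\{(w,v):w-v\in\Gamma\}$ on $W$.

\begin{lemma}\label{cones}
Every admissible SWR is contained in one induced by a maximal admissible cone. The maximal admissible SWRs are exactly those induced by maximal admissible cones.
\end{lemma}

\begin{proof}
An admissible cone plainly induces an admissible SWR. By the definition of $V$, one cone contains another if and only if the same holds of the induced relations.

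Let $\succeq$ be admissible. If $w\succeq v$, $w'\succeq v'$ and $\alpha\in[0,1]$, then
\[
\alpha w+(1-\alpha)w'\succeq\alpha v+(1-\alpha)w'\succeq\alpha v+(1-\alpha)v'.
\]
So $\{t(w-v):t\geq0,\ w\succeq v\}$ is a convex cone. It is admissible by Axioms 1 and 2, and the relation it induces contains $\succeq$. The union of a chain of admissible cones is admissible, so Zorn's Lemma extends this cone to a maximal one. Both claims follow.
\end{proof}

Let $K$ be the intersection of the maximal admissible cones, itself an admissible cone. Let $D$ be the set of $d\in V$ that pass the test of Definition \ref{comp} in place of $w-v$. We must show that $D=K$.

\begin{lemma}\label{suff}
$D\subseteq K$.
\end{lemma}

\begin{proof}
The set $D$ is closed under permutations and nonnegative multiples. It is also closed under addition. Given $d,d'\in D$, a grouping $P$ and $\epsilon>0$, coarsen $P$ for $d$ and then coarsen the result for $d'$, each time with allowance $\epsilon/2$. Each function now has at most one losing group, with loss at most $\epsilon/2$. Merging these groups gives the grouping required for $d+d'$.

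Let $\Gamma$ be a maximal admissible cone. It suffices to show that $\Gamma+D$ is admissible. Otherwise $c+d=-p$ for some $c\in\Gamma$, $d\in D$ and $p>0$. Choose $x$ with $p(x)>0$, take a grouping for $d$ with allowance $p(x)/2$, and merge its exceptional group, if any, with the group of $x$. For the resulting $Q$ we have $E_Q(d+p)>0$, that is, $E_Qc<0$. But $E_Qc\in\Gamma$ by \eqref{avg}, a contradiction.
\end{proof}

For the converse, put $K^+=\{d+p:d\in K,\ p\in V,\ p>0\}$. This subset of $K$ is convex and closed under permutations and positive multiples. We will prove that
\begin{equation}\label{goal}
S_Pd\text{ is compensable for every }d\in K^+\text{ and every grouping }P.
\end{equation}
Applying \eqref{goal} to $d+\epsilon e_x$, for $d\in K$, then gives $K\subseteq D$.

\begin{lemma}\label{surplus}
If $d\in K^+$, then some $g\in\co(d)$ satisfies $g>0$.
\end{lemma}

\begin{proof}
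Otherwise $\{u-ty:u\in V,\ u\geq0,\ t\geq0,\ y\in\co(d)\}$ is an admissible cone. Extend it to a maximal one, and write $d=d_0+p$ with $d_0\in K$ and $p>0$. The maximal cone contains $-d$ and $d_0$, and hence $-p$, which is impossible.
\end{proof}

We call any such $g$ a \emph{surplus} of $d$.

\subsubsection{Second Step: Differences That Are Not Null}

\begin{lemma}\label{nonnull}
If $d$ is not null and lies in some admissible cone, then $S_Pd$ is compensable for every grouping $P$.
\end{lemma}

\begin{proof}
A function $s$ on a countably infinite set has a grouping with all sums positive if either
\begin{enumerate}
\item[(i)] $s$ is unbounded above, or
\item[(ii)] $s$ is bounded below, and $s\geq c$ at infinitely many points for some $c>0$.
\end{enumerate}
To see this, enumerate the set and repeatedly take the first unplaced point. In case (i), pair it with an unplaced point of sufficiently large value. In case (ii), group it with a fixed, sufficiently large number of unplaced points of value at least $c$.

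By \eqref{avg}, $-d$ satisfies neither condition. So $d$ is bounded below, and either $d$ is unbounded above or $d^-$ is null. In the latter case $d^+$ is not null. In both cases $S_Pd$ satisfies (ii), because the groups of $P$ have bounded size.
\end{proof}

\subsubsection{Third Step: The Margin Lemma}

For a nonnegative null function $f$ on a countably infinite set, let $f^*_k$ be its $k$th largest positive value, counted with multiplicity, or $0$ if it has fewer than $k$ positive values. Write $f^*(m,n]=\sum_{m<k\leq n}f^*_k$, with empty sums equal to zero. For two such functions, possibly on different sets, say that $h$ \emph{covers} $f$, written $f\sqsubseteq h$, if there is an integer $r\geq1$ such that
\[
f^*(rm,n]\leq h^*(m,rn]\qquad\text{for all integers }m,n\geq0.
\]
Any larger $r$ then works too. Coverage is transitive (multiply the constants), is implied by $f^*\leq h^*$, and is preserved when both sides are multiplied by a positive number. Write $f\approx h$ if each covers the other, and $f\lesssim h$ if $f\sqsubseteq Ch$ for some $C>0$.

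\begin{lemma}\label{cover}
Let $f,f',h,h'$ be nonnegative and null.
\begin{enumerate}
\item[(a)] $f+h\approx f^*+h^*$. If $f\sqsubseteq f'$ and $h\sqsubseteq h'$, then $f+h\sqsubseteq f'+h'$.
\item[(b)] $y\approx f$ for every $y\in\co(f)$, and $S_Qf\approx f$ for every grouping $Q$.
\item[(c)] If $h\neq0$, then $f\lesssim h$ if and only if there is an integer $C\geq1$ with $f^*_{Cm}\leq Ch^*_m$ for all $m\geq1$.
\item[(d)] If $g\in\co(f-h)$ and $g\geq0$, then $f\approx h+g$. In particular, $f-h\in K^+$ implies $h\sqsubseteq f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have
\[
f^*(m,m+l]=\min_{|S|\leq m}\ \max_{|T|\leq l,\ T\cap S=\emptyset}f(T).
\]
Taking the union of the minimizing sets for $f$ and $h$ gives the first inequality below. Taking, for a given $S$, the union of the maximizing sets gives the second:
\[
(f+h)^*(2m,2m+l]\leq f^*(m,m+l]+h^*(m,m+l]\leq(f+h)^*(m,m+2l].
\]
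So $f+h\approx f^*+h^*$, with $r=2$. The second claim follows by adding the defining inequalities for a common $r$.

(b) By (a), $\sum_i\lambda_i\pi_if\approx\sum_i\lambda_if=f$. For the second claim, write $f$ as a finite sum of nonnegative functions $f_i$, each supported on at most one member of each group. Then $(S_Qf_i)^*=f_i^*$, and (a) applies.

(c) If $f\sqsubseteq Ch$ with constant $r$, then
\[
rm\,f^*_{2rm}\leq f^*(rm,2rm]\leq Ch^*(m,2r^2m]\leq2Cr^2m\,h^*_m.
\]
Conversely, suppose $f^*_{Cm}\leq Ch^*_m$ for all $m$. Split $f^*$ into its first $C-1$ individual terms and the $C$ subsequences $(f^*_{Cm+i})_{m\geq1}$ for $0\leq i<C$. A multiple of $h$ covers each piece, so (a) applies.

(d) Write $g=T(f-h)$, where $T$ is a convex combination of permutations. Then $f\approx Tf=Th+g\approx h+g$. The last claim follows from Lemma \ref{surplus}.
\end{proof}

\begin{lemma}[Margin Lemma]\label{margin}
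If $s$ is null and $\lambda s^-\sqsubseteq s^+$ for some $\lambda>1$, then $s$ is compensable.
\end{lemma}

\begin{proof}
Put $a=(s^+)^*$ and $b=(s^-)^*$, and fix $r$ with
\begin{equation}\label{cov}
\lambda\,b(rm,n]\leq a(m,rn]\qquad(m,n\geq0).
\end{equation}
If there are finitely many losers, the case $m=0$ provides finitely many winners who compensate them all. So assume there are infinitely many. Choose an integer $q\geq2$ with $\kappa:=q/(q-1)<\lambda$. Put $M=2rq$ and $c=(\lambda-\kappa)/2$, and fix an integer $N\geq rM/c$.

List the losers by decreasing loss and cut the list into batches of $M$. Batch $i$ loses $\ell_i=b(M(i-1),Mi]>0$. List the winners by decreasing gain and assign them greedily: let $p_0=0$, and let $p_i$ be the least integer with $a(p_{i-1},p_i]\geq\ell_i$. We show by induction that $p_{i+1}$ exists and is at most $p_i+N$. Each batch and its winners then form a group of size at most $M+N$, and everyone else can be left in a singleton.

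Suppose $p_0,\dots,p_i$ exist. Choose $t\in\{0,\dots,i\}$ minimizing $p_t-qt$. Then $p_t\leq qt$, and $p_j\geq p_t+q(j-t)$ for $t\leq j\leq i$. As $a$ is nonincreasing,
\[
\sum_{j=t+1}^ia_{p_j}\leq\sum_{l=1}^{i-t}a_{p_t+ql}\leq\frac1q\,a(p_t,p_i].
\]
By the minimality of $p_j$, we have $a(p_{j-1},p_j]\leq\ell_j+a_{p_j}$. Summing over $t<j\leq i$ therefore gives
\[
a(p_t,p_i]\leq\kappa\,b(Mt,Mi].
\]
Let $n=M(i+1)$. Since $rp_t\leq Mt/2$, \eqref{cov} gives $a(p_t,rn]\geq\lambda\,b(Mt/2,n]$. Subtracting, and using $b(Mi/2,Mi]\geq(i/2)\ell_{i+1}$, we get
\begin{equation}\label{left}
a(p_i,rn]\geq\lambda\ell_{i+1}+(\lambda-\kappa)\,b(Mi/2,Mi]\geq\bigl(1+c(i+1)\bigr)\ell_{i+1}.
\end{equation}
If $a(p_i,p_i+N]<\ell_{i+1}$, then $a_k<\ell_{i+1}/N$ for all $k>p_i+N$. Hence
\[
a(p_i,rn]<(1+rn/N)\ell_{i+1}\leq\bigl(1+c(i+1)\bigr)\ell_{i+1},
\]
contradicting \eqref{left}. So $p_{i+1}\leq p_i+N$.
\end{proof}

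\subsubsection{Fourth Step: Clustering and Rounding}

Throughout this step, $d\in K^+$ is null and $g$ is a surplus of $d$. We first show that any two surpluses have the same order of magnitude.

\begin{lemma}\label{unique}
If $g'$ is also a surplus of $d$, then $g\lesssim g'$.
\end{lemma}

\begin{proof}
Write $g'=\lambda\pi d+(1-\lambda)y$ with $0<\lambda<1$ and $y\in\co(d)$, splitting a term if necessary. For every permutation $\tau$, some permuted copy of $g'$ has the form $\lambda\tau d+(1-\lambda)y_\tau$ with $y_\tau\in\co(d)$. Average these copies, using the permutations and weights that define $g$. This gives $G\in\co(g')$ with $G=\lambda g+(1-\lambda)y'$ and $y'\in\co(d)$. So $G-\lambda g\in K^+$, and Lemma \ref{cover} gives $\lambda g\sqsubseteq G\approx g'$.
\end{proof}

\begin{lemma}[Clustering Lemma]\label{cluster}
There is an integer $L$ such that, for every $m\geq1$, some set of at most $L$ real numbers lies within distance $Lg^*_m$ of $d(x)$ for all but at most $Lm$ individuals $x$.
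\end{lemma}

\begin{proof}
Permuting $g$ does not affect the claim, so assume $g=\lambda d+(1-\lambda)y$ with $0<\lambda<1$ and $y\in\co(d)$. For any permutation $\sigma$, put $z=\sigma d-d$. Then $g+\lambda z\in\co(d)\subseteq K^+$. By Lemma \ref{cover}(d),
\begin{equation}\label{perturb}
z^-\lesssim g+z^+.
\end{equation}

An \emph{$(L,m)$-chain} is a set of $L$ individuals whose $d$-values differ pairwise by more than $Lg^*_m$. It suffices to find $L\geq2$ such that for no $m$ are there $m$ disjoint $(L,m)$-chains. For then a maximal disjoint family of $(L,m)$-chains contains fewer than $Lm$ individuals. Among the other individuals, a maximal set with values pairwise more than $Lg^*_m$ apart has fewer than $L$ members, and its values are as required.

Suppose there is no such $L$. We construct, in stages $i=1,2,\dots$, a permutation violating \eqref{perturb}. Start with $t_1=1$. At stage $i$, let $F_i$ be the finite set of individuals who were used at an earlier stage or have $|d(x)|>t_i$. Let $L_i=(i+1)(|F_i|+2)$. Choose $m_i\geq1$ and $m_i$ disjoint $(L_i,m_i)$-chains, and delete the members of $F_i$ from them. The shortened chains are the ones used at stage $i$. Each has more than $i(|F_i|+2)$ members. Let $\gamma_i$ be the least gap between two values in the same shortened chain, so that $\gamma_i>ig^*_{m_i}\geq0$. Put $t_{i+1}=\min\{t_i,\gamma_i/(2i)\}$.

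On each chain used, let $\sigma$ send each member to the one with the next lower value, and the lowest to the highest. Let $\sigma$ fix everyone else. On a chain from stage $i$, we have $z\leq-\gamma_i$ at every member but one, where $0<z\leq2t_i$.

Let $k_i=|F_i|+2m_i$. Stage $i$ supplies at least $ik_i$ individuals with $z^-\geq\gamma_i$. On the other hand, fewer than $m_i$ individuals have $g>\gamma_i/i$. At most $|F_i|+m_i$ have $z^+>\gamma_i/i$, since later stages contribute none. Therefore
\[
(z^-)^*_{ik_i}\geq\gamma_i,\qquad(g+z^+)^*_{k_i}\leq2\gamma_i/i.
\]
For large $i$ this contradicts \eqref{perturb}, by Lemma \ref{cover}(c).
\end{proof}

To exploit the clusters we need an elementary zero-sum fact of a standard kind.

\begin{lemma}\label{zerosum}
For each finite $U\subseteq\mathbb Z^N$ there are positive integers $A,M$ with the following property. Every finite list of elements of $U$ with sum $z$ and length greater than $A(1+\|z\|_\infty)$ has a nonempty sublist of length at most $M$ with sum zero.
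\end{lemma}

\begin{proof}
Consider $U'\subseteq U$. If $0$ is in the convex hull of $U'$, it is a rational convex combination, so some nonempty list from $U'$ has sum zero. Otherwise some linear functional is at least $1$ throughout $U'$. Fix such a list or functional for each $U'$, and let $M$ bound the lengths of the lists.

Given a list of length $n$ and sum $z$, let $U'$ consist of the vectors occurring in it at least $M$ times. In the first case the given list contains the fixed zero-sum list. In the second, at most $M|U|$ entries lie outside $U'$, so the functional is at least $n-C$ at $z$, where $C$ depends only on $U$. There are finitely many functionals, so $n\leq A(1+\|z\|_\infty)$ for some $A$ depending only on $U$.
\end{proof}

\begin{lemma}[Rounding Lemma]\label{round}
If $g$ has infinite support, then every grouping $P$ is coarsened by a grouping $Q$ with $|S_Q(d-g)|\lesssim g$.
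\end{lemma}

\begin{proof}
Write $g=\sum_{i=1}^n\lambda_id_i$, a convex combination of permuted copies $d_i$ of $d$, and put $d_0=d$. Call the groups of $P$ \emph{blocks}, and let $\beta$ bound their sizes.

For $j\geq0$, let $\delta_j$ be the integer power of $2$ with $g^*_{2^j}\leq\delta_j<2g^*_{2^j}$. Let $\phi_j$ round a real number toward zero to a multiple of $\delta_j$. Call a finite set $Y$ \emph{$j$-balanced} if the functions $\phi_j\circ d_0,\dots,\phi_j\circ d_n$ have the same multiset of values on $Y$. We use four facts.
\begin{itemize}
\item A $(j+1)$-balanced set is $j$-balanced, since $\phi_j\circ\phi_{j+1}=\phi_j$.
\item Removing a $j$-balanced subset from a $j$-balanced set leaves a $j$-balanced set.
\item The functions $\phi_j\circ d_i$ have finite support, and any finite set containing all their supports is $j$-balanced.
\item If $Y$ is $j$-balanced, then $|(d-g)(Y)|\leq2\delta_j|Y|$.
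\end{itemize}

\emph{Claim.} There are positive integers $B,M$, independent of $j$, such that every $j$-balanced union of more than $B2^j$ blocks contains a nonempty $j$-balanced union of at most $M$ blocks.

An interval of length $2L\delta_j$ has at most $2L+2$ images under $\phi_j$. So by Lemma \ref{cluster} there is a set $T_j$ of exactly $L'=L(2L+2)$ numbers (padding if necessary) such that each $\phi_j\circ d_i$ takes a value outside $T_j$ at no more than $L2^j$ individuals. Call a block \emph{ordinary} if all $n+1$ functions map it into $T_j$. At most $(n+1)L2^j$ blocks are not ordinary.

Assign to each block $Y$ the integer vector whose $(i,t)$ coordinate, for $1\leq i\leq n$ and $t\in T_j$, is
\[
|\{x\in Y:\phi_j(d_i(x))=t\}|-|\{x\in Y:\phi_j(d_0(x))=t\}|.
\]
These vectors lie in $U=\{-\beta,\dots,\beta\}^{nL'}$, which does not depend on $j$. Over the blocks of a $j$-balanced set they sum to zero. So their sum over its ordinary blocks has norm at most $\beta(n+1)L2^j$. Take $A,M$ from Lemma \ref{zerosum}, and put $B=(n+1)L+A(1+\beta(n+1)L)$. If the set has more than $B2^j$ blocks, that lemma gives a nonempty collection of at most $M$ ordinary blocks whose vectors sum to zero. Their union is $j$-balanced. This proves the Claim.

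\emph{Finite approximations.} Enumerate $X$ and fix $J$. Choose a $J$-balanced finite union of blocks $R_{J+1}$ containing the first $J$ individuals. For $j=J,J-1,\dots,0$ in turn, use the Claim to remove from $R_{j+1}$ successive $j$-balanced unions of at most $M$ blocks, until at most $B2^j$ blocks remain. Call the remainder $R_j$. It is $j$-balanced, so the process can continue.

The removed sets, the set $R_0$ if nonempty, and the blocks outside $R_{J+1}$ form a grouping $Q_J$. It coarsens $P$, and its groups have size at most $H=\beta\max\{B,M\}$. For each $j\leq J$, every group in $R_{J+1}\setminus R_j$ is $j$-balanced. So at most $B2^j$ groups within $R_{J+1}$ satisfy
\begin{equation}\label{bad}
|(d-g)(Y)|>2H\delta_j.
\end{equation}

\emph{Passing to a limit.} Take a subsequence of $J$ along which, for each pair of individuals, it is eventually constant whether they share a group of $Q_J$. The limit is a grouping $Q$ that coarsens $P$ and has groups of size at most $H$. Each $Y\in Q$ is eventually contained in a group $Y_J\in Q_J$ lying within $R_{J+1}$, and distinct groups $Y$ eventually have distinct $Y_J$. The set $Y_J\setminus Y$ has at most $H$ members and eventually avoids any given finite set. Since $d-g$ is null, $(d-g)(Y_J)\to(d-g)(Y)$. Hence, for every $j$, at most $B2^j$ groups of $Q$ satisfy \eqref{bad}.

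Given $m\geq1$, choose $j$ with $m\leq2^j<2m$. Then $|S_Q(d-g)|^*_{2Bm}\leq2H\delta_j\leq4Hg^*_m$. Lemma \ref{cover}(c) completes the proof.
\end{proof}

\subsubsection{Fifth Step: Proof of the Theorem}

\begin{proof}
It remains to prove \eqref{goal}. Let $d\in K^+$ and let $P$ be a grouping. By Lemma \ref{nonnull} we may assume that $d$ is null. Choose a surplus $g$ of $d$.

\emph{Case 1: $g$ has finite support.} Apply Lemma \ref{cluster} with an $m$ for which $g^*_m=0$. It shows that $d$ takes finitely many values. Being null, $d$ has finite support, and $d(X)=g(X)>0$. Merge the finitely many groups that meet the support.

\emph{Case 2: $g$ has infinite support.} Take $Q$ from Lemma \ref{round}, and put $s=S_Qd$ and $y=E_Qd$. Since $g\geq0$,
\[
s^-\leq|S_Q(d-g)|\lesssim g.
\]
By \eqref{avg}, $y\in K^+$, so $y$ has a surplus $g'$. This is also a surplus of $d$, so $g\lesssim g'$ by Lemma \ref{unique}. Thus $cs^-\sqsubseteq g'$ for some $c>0$. Because $S_Q(y^\pm)=s^\pm$, we have $y^\pm\approx s^\pm$. Lemma \ref{cover}(a) and (d) now give
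\[
(1+c)s^-\sqsubseteq y^-+g'\approx y^+\approx s^+.
\]
By the Margin Lemma, $s$ is compensable. Since $Q$ coarsens $P$, so is $S_Pd$.
\end{proof}

\subsection{Proof of Proposition \ref{domains}}

\begin{proof}
Suppose every null member of $V$ has finite support, and let $d$ lie in an admissible cone. If $d$ is not null, then $d\in D$ by Lemma \ref{nonnull}. If it has finite support, averaging over the support shows that $d(X)\geq0$, and again $d\in D$. So the admissible cone $D=K$ contains every admissible cone, and $\succeq_C$ is the largest admissible SWR.

Next, let $u$ be a member of $V$ or of $W$ whose range has an accumulation point in $\mathbb R$. Choose individuals $x_1,x_2,\dots$, omitting infinitely many others, whose $u$-values are distinct and converge. Let $\pi$ exchange $x_{2k-1}$ and $x_{2k}$ for each $k$. Then $z=u-\pi u\in V$ is null, with infinitely many positive values and infinitely many zeros. A bounded world with infinite range is such a $u$, whereas a null difference of finite-valued worlds has finite support. This proves the last sentence of the proposition.

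Finally, suppose $V$ has a null member with infinite support. It too is such a $u$, so we obtain $z$ as above. Choose distinct individuals $y_k$, for $k\in\mathbb Z$, with $z(y_k)=0$ for $k\leq0$ and $z(y_1)>z(y_2)>\dots>0$. Let $\sigma$ send each $y_k$ to $y_{k+1}$ and fix everyone else. Then $f=z-\sigma z\in V$ has the single loser $y_0$, infinitely many winners, and total zero. The cone of $\succeq_{SP}$ contains $-f$, and the cone of $\succeq_H$ contains $f-e_{y_0}$. The sum of these is $-e_{y_0}$, so no admissible cone contains both. By Lemma \ref{cones} there is no largest admissible SWR.
\end{proof}

\subsection{Proof of Proposition \ref{power}}

\begin{proof}
Let $d=w-v$. Pairing $x_k$ with $y_k$ makes every group sum positive. So by \eqref{avg} and Lemma \ref{cones}, no admissible SWR has $v\succeq w$.

(1) Choose an integer $r$ with $r^{1-\theta}>\rho$. Group $x_k$ with $y_{r(k-1)+1},\dots,y_{rk}$. The group sum is at most $(\rho-r^{1-\theta})k^{-\theta}<0$. So no admissible SWR has $w\succeq v$ either.

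(2) Fix a grouping $P$. Put $s=S_Pd$, $a=(s^+)^*$, $b=(s^-)^*$ and $h_k=1/k$. From $s^++S_Pv=s^-+S_Pw$ and $s^-\leq S_Pv$, Lemma \ref{cover} gives
\[
a+h\approx b+\rho h,\qquad b\sqsubseteq h.
\]
In particular $\rho h\sqsubseteq a+h$, with some constant $r$. For integers $m\geq1$ and $N>2r$,
\[
\rho\log\frac N{2r}\leq\rho\,h(rm,Nm]\leq(a+h)(m,rNm]\leq rNm\,a_m+\log(rN).
\]
Since $\rho>1$, a fixed large $N$ gives $rNm\,a_m\geq1$ for all $m$. That is, $h\leq Ca$ with $C=rN$.

We also have $\rho b+h\sqsubseteq b+\rho h\sqsubseteq a+h$. By induction, $k\rho b+h\sqsubseteq ka+h$ for every $k\geq1$, and so $k\rho b\sqsubseteq(k+C)a$. For large $k$ we have $k\rho>k+C$, and the Margin Lemma shows that $s$ is compensable. Hence $w\succeq_Cv$, and Theorem \ref{main} applies.

(3) Here $w\succeq_{SP}v$, so some maximal admissible SWR has $w\succ v$. Choose an integer $r$ with $\rho r^{1-\theta}<1$. Group $y_k$ with $x_{rk+1},\dots,x_{r(k+1)}$, and let $x_1,\dots,x_r$ form one further group. All groups but that one lose, so every coarser grouping has infinitely many losing groups. By Theorem \ref{main}, some maximal admissible SWR does not have $w\succeq v$.
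\end{proof}

\subsection{Proof of Proposition \ref{many}}

\begin{proof}
Partition $X$ into sets $B_1,B_2,\dots$ with $|B_i|=(i!)^2$. For a set $A$ of positive integers, let $d_A$ equal $1/i!$ on $B_i$ if $i\in A$, and $-2/i!$ on $B_i$ otherwise. Let $\Sigma$ be the cone of $\succeq_{SP}$. For a nonprincipal ultrafilter $\mathcal U$ on the positive integers, let $\Gamma_{\mathcal U}$ be the convex cone generated by $\Sigma$ and all permuted copies of the $d_A$ with $A\in\mathcal U$.

Suppose $\Gamma_{\mathcal U}$ is not admissible. Since $\Sigma$ is admissible, after rescaling we have $\sum_l\lambda_l\pi_ld_{A_l}+s<0$ for a finite convex combination with $A_l\in\mathcal U$ and some $s\in\Sigma$. The set $A=\bigcap_lA_l$ is infinite, and $d_A\leq d_{A_l}$. With $T=\sum_l\lambda_l\pi_l$, we get $T(d_A^+)\leq T(d_A^-)+s^-$. Hence $d_A^+\sqsubseteq d_A^-+s^-$, with some constant $r$. For $i\in A$, taking $m=0$ and $n=(i!)^2$ gives
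\[
i!\leq2\sum_{1\leq l<i}l!+\frac{2r\,i!}{i+1}+s^-(X).
\]
This fails for large $i$, because $s^-(X)$ is finite.

So each $\Gamma_{\mathcal U}$ extends to a maximal admissible cone. If $\mathcal U\neq\mathcal U'$, some $A\in\mathcal U$ has its complement $A^c$ in $\mathcal U'$. As $d_A+d_{A^c}<0$, the two extensions differ. There are $2^{2^{\aleph_0}}$ nonprincipal ultrafilters, and only that many relations on $\mathbb R^X$.
\end{proof}

\end{document}
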